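# COMPLEXITY OF EUCLIDEAN COUNTERFACTUAL EXPLANATIONS FOR REGISTER AUTOMATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deterministic automata with a fixed number $k$ of registers have been proposed as interpretable classifiers of numerical sequences, because their counterfactual explanations can be computed in polynomial time. The known algorithms need piecewise linear costs. They cover neither Euclidean distance nor the usual, squared form of Dynamic Time Warping (DTW). We determine the complexity for these distances. For every fixed $k\ge1$, exact counterfactual queries of size $N$ take time
$$N^{\Theta(\log^{\lceil k/2\rceil}N)}.$$
The upper bound is unconditional, and the lower bound assumes the Exponential Time Hypothesis (ETH). Under ETH, these queries are therefore NP-intermediate and form an infinite hierarchy, with one new level for every two registers. The result is part of a dichotomy for piecewise quadratic losses: queries take polynomial time if no piece of the loss is strictly convex, and have the complexity above otherwise.

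## 1 INTRODUCTION

Formal explainability measures the interpretability of a class of models by the complexity of explaining their decisions (Barceló et al., 2020). A basic query asks for a *counterfactual*, i.e., an input that is close to a given input but is classified differently. The distance to the nearest counterfactual is also the robustness radius of the decision.

The paper *Complexity of Formal Explainability for Sequential Models* (henceforth CFE) studies this query for sequences. It shows that the query is intractable for recurrent networks and Transformers, and proposes deterministic $k$-register automata ($k$-DRA) as an alternative for time series. These automata store $k$ numbers and compare them with later inputs. The main theorem of CFE gives polynomial time for fixed $k$ under Hamming distance, edit distance, and DTW with cost $|a-b|$. Hong et al. (2025) extend this to costs given by affine accumulators, and apply it to automata extracted from neural networks.

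Both results rest on the fact that it suffices to search among the numbers already present in the input and the automaton. This fails for the cost $(a-b)^2$, which underlies Euclidean distance and standard DTW. An optimal register value is then the average of a subset of the input, and there are exponentially many subsets. To our knowledge, neither a subexponential algorithm nor a superpolynomial lower bound has been published for any fixed $k\ge1$.

We prove matching bounds for every $k$. Under ETH, one or two registers require time $N^{\Theta(\log N)}$, three or four require $N^{\Theta(\log^2N)}$, and so on. The same holds for the Huber, elastic-net and truncated quadratic losses. Natural problems of complexity $N^{\Theta(\log N)}$ are known, e.g., computing the VC dimension (Papadimitriou & Yannakakis, 1996). Here every power of the logarithm occurs, although no logarithm appears in the definition of the problem.

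Our proofs build on the theory of parametric shortest paths. Gusfield (1980) showed that an $n$-vertex graph has $n^{O(\log n)}$ shortest paths as one parameter varies. Gajjar & Radhakrishnan (2019) and Chillara et al. (2026) give bounds for several parameters. These bounds do not apply directly, since a run stores unboundedly many numbers, chooses how long to keep them, and links them by order constraints. We show that a run contains just one chain of values that are expensive to describe, and that order comparisons along this chain cost only a polynomial blow-up.

For the lower bound, we adapt the recursive graphs of Carstensen (1983) and Mulmuley & Shah (2001), as presented by Gajjar & Radhakrishnan (2019). The three recursive copies and the additive counter come from that construction. We turn it into a memory that can be read, written, and used to implement a larger memory of the same kind.

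**Organization:** Section 2 fixes notation. Section 3 defines counterfactual queries and states the lower bound. Section 4 gives the matching algorithm, and Section 5 concludes. Deferred proofs are given in full in the appendix.

## 2 PRELIMINARIES

**Basic notation:** We write $\mathbb Q^+$ for the set of non-empty finite sequences of rationals. The *order type* of a tuple of reals over a finite set $K$ records all comparisons among its entries, and between its entries and $K$. For tuples of fixed length, the number of order types is polynomial in $|K|$.

**Register automata:** A $k$-register automaton $\mathcal A$ has finitely many states, an initial state, a set of final states, and registers $r_1,\dots,r_k$ that initially hold $0$. Each transition reads a letter $curr$ and carries a guard and an assignment. The *guard* is a conjunction of comparisons ($<,\le,=,\ne$) among the registers, $curr$, and rational constants. The *assignment* gives each register the value of a register, of $curr$, or of a constant. The automaton is a $k$-DRA if at most one transition is ever enabled. Missing transitions reject. We write $\mathcal A(w)\in\{0,1\}$ for the classification of $w$.

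**Losses:** A *loss* is a continuous non-decreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$ that consists of finitely many polynomial pieces of degree at most two. Its coefficients and breakpoints are rational. It is *curved* if some piece is strictly convex. For example, $t^2$, $t+t^2$ and $\min(t^2,1)$ are curved, while $t$ and $\min(t,1)$ are not.

**Distances:** The *lock-step distance* is $d_{\rm LS}(v,w)=\sum_i\ell(|v_i-w_i|)$ if $|v|=|w|$, and $\infty$ otherwise. For $\ell(t)=t^2$ it is the squared Euclidean distance. The DTW distance is
$$d_{\rm DTW}(v,w)=\min_P\sum_{(i,j)\in P}\ell(|v_i-w_j|),$$
where $P$ ranges over the paths from $(1,1)$ to $(|v|,|w|)$ with increments $(1,0)$, $(0,1)$ and $(1,1)$.

**Complexity measures:** Numbers are written in binary, and $N$ is the total input length. Both $k$ and $\ell$ are fixed, and hidden constants may depend on them. ETH (Impagliazzo & Paturi, 2001) states that, for some $\sigma>0$, 3-SAT with $V$ variables has no $O(2^{\sigma V})$-time algorithm.

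We use two standard results. First, existential sentences over the reals with a fixed number of variables and rational polynomials of bounded degree are decidable in polynomial time (Renegar, 1992). Second, by Helly's theorem, if finitely many convex subsets of $\mathbb R^d$ have empty intersection, then so does a subfamily of at most $d+1$ of them.

## 3 COUNTERFACTUAL EXPLANATIONS

**Counterfactual queries:** Let $\mathrm{dist}$ be $d_{\rm LS}$ or $d_{\rm DTW}$. For a $k$-DRA $\mathcal A$ and $v\in\mathbb Q^+$, put
$$\rho(\mathcal A,v)=\inf\{\mathrm{dist}(v,w): w\in\mathbb Q^+,\ \mathcal A(w)\neq\mathcal A(v)\}.$$
Strict guards can prevent the infimum from being attained. Following Hong et al. (2025), the *counterfactual query* takes $\mathcal A$, $v$ and a rational $\delta$, and asks whether $\rho(\mathcal A,v)<\delta$.

**Example 1.** A 1-DRA recognizes the non-decreasing sequences, and rejects $v=4,1,1$. Under squared Euclidean distance, the nearest counterfactual is $2,2,2$, at distance $6$. The number $2$ occurs neither in $v$ nor in the automaton. Using only the numbers $0,1,4$, the best distance is $9$. $\square$

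**Negative results:** One strictly convex piece in the loss already rules out polynomial time.

**Theorem 1.** *Assume ETH. For every $k\ge1$ and every curved loss there is $\kappa>0$ such that counterfactual queries for $k$-DRA cannot be answered in time $O(N^{\kappa\log^{\lceil k/2\rceil}N})$. This holds for both $d_{\rm LS}$ and $d_{\rm DTW}$, even if registers are only tested for equality.*

The proof is in Appendix A. Its idea is as follows. Let $L$ be about $\log N$, so that the control state provides $O(L)$ bits of memory. Using $O(b)$ bits of memory, we force a register to encode a word of $bL$ bits in every cheap counterfactual, and we can read any bit of that word. A second register allows the word to be modified by copying. Two registers thus multiply the available memory by $L$. The last level only stores a truth assignment, so it needs just one register. Hence $2j-1$ registers suffice for 3-SAT with $L^{j+1}$ variables.

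## 4 OPTIMAL ALGORITHMS FOR COUNTERFACTUAL QUERIES

### 4.1 REGISTER AUTOMATA

**Theorem 2.** *Fix $k\ge1$, a loss $\ell$, and either distance. For $k$-DRA, $\rho(\mathcal A,v)$ can be computed exactly in time $N^{O(\log^{\lceil k/2\rceil}N)}$, and in polynomial time if $\ell$ is not curved. If $\rho(\mathcal A,v)<\delta$, a counterfactual at distance less than $\delta$ is found within the same time. The counterfactual query is in NP.*

**Corollary 1.** *Assume ETH, and let $\ell$ be curved and $k\geq1$. The counterfactual query for $k$-DRA is neither in P nor NP-hard. The query for $(k+2)$-DRA has no polynomial-time reduction to it.*

The corollary follows because the time bound of Theorem 2 is preserved by polynomial-time reductions. We now prove Theorem 2.

**Networks:** A *network* is an acyclic directed multigraph with a source, a sink, $k$ registers, and a finite set $K\subseteq\mathbb Q$ of constants containing $0$. Letters and register values range over the real interval $I=[\min K,\max K]$. Each edge has:

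- a guard, which is a conjunction of weak inequalities with constants from $K$;
- an assignment, with constants from $K$;
- a cost, which is a continuous function of the letter, and is a rational polynomial of degree at most two between consecutive elements of $K$.

A *configuration* is a vertex together with a valuation $\nu\in I^k$. A *run* may start and end in any configurations. Its cost is the sum of the costs of its steps.

**Lemma 1.** *From $\mathcal A$ and $v$ one can construct in polynomial time a network in which the least cost of a run from $(\mathrm{source},\bar0)$ to $(\mathrm{sink},\bar0)$ is $\rho(\mathcal A,v)$. Given such a run of least cost with rational letters, and $\delta>\rho(\mathcal A,v)$, a counterfactual at distance less than $\delta$ can be computed in polynomial time.*

The proof is in Appendix B. We fix this network from now on.

**Skeletons:** Consider a run with valuations $\nu_0,\dots,\nu_m$ and letters $x_1,\dots,x_m$. The *move* at step $i$ is the edge taken together with the order type of $(\nu_{i-1},x_i)$ over $K$. A move determines a polynomial that gives its cost. The sequence of moves is the *skeleton* of the run. Let $n\ge2$ bound $|K|$ and the numbers of vertices and possible moves. We may take $n=N^{O(1)}$.

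Number the possible moves so that those whose order type has fewer distinct entries outside $K$ come first. Let $\tau$ of a run be the sum of $2^{j}$ over the numbers $j$ of its moves. Since the network is acyclic, $\tau$ determines the skeleton.

A run is *optimal* if it lexicographically minimizes $(\mathrm{cost},\tau)$ among the runs with the same two end configurations. By compactness, an optimal run exists whenever some run does. Both quantities are additive, so every subrun of an optimal run is optimal.

**Threads:** A value $x\notin K$ is *present* at step $i$ if it is an entry of $(\nu_{i-1},x_i)$. Link its presence at steps $i$ and $i+1$ if it is an entry of $\nu_i$. A maximal linked sequence is a *thread*. It has a value and an interval of steps. The skeleton determines which letters and register entries belong to the same thread.

A thread is a *boundary* thread if it includes an entry of $\nu_0$ or $\nu_m$, and is *inner* otherwise. An inner thread starts with the letter read at its first step. Its *polynomial* is the sum of the cost polynomials of the steps whose letter belongs to it.

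**Lemma 2.** *In an optimal run, the polynomial of each inner thread is strictly convex, and the value of the thread is its minimizer.*

*Proof.* Vary the value $x$ of the thread in the largest open interval around $x$ that avoids $K$ and the values of the other threads sharing a step with it. The skeleton and the end configurations do not change, so $x$ is a local minimum of the polynomial.

If the polynomial is not strictly convex, it is therefore constant. In that case move $x$ to an endpoint of the interval. Guards are weak and costs are continuous, so we obtain a run of the same cost. Some moves change, and each changed move has fewer distinct entries outside $K$. Hence $\tau$ decreases, a contradiction. $\square$

The value of an inner thread is thus a rational number $\mu(\pi)$ of polynomial length, which depends only on the skeleton $\pi$ of its interval. We regard $\mu$ as a partial function on skeletons.

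If $\ell$ is not curved, all cost polynomials are concave. An optimal run from $(\mathrm{source},\bar0)$ to $(\mathrm{sink},\bar0)$ then has no threads at all. It is found by a shortest-path computation with valuations in $K^k$, which proves the polynomial case of Theorem 2. For curved losses, we bound the number of skeletons of optimal runs.

**Walks with order constraints:** A *weight* is a pair $(f,\tau)$, where $f:\mathbb R^d\to\mathbb R$ is affine, $d\geq1$, and $\tau$ is an integer. Weights are added componentwise. At a point $z\in\mathbb R^d$, order them by $f(z)$, then by $\tau$, and then lexicographically by the coefficients of $f$. A *winner* of a finite set of weights is an element that is least at some point.

**Lemma 3.** *Let $G$ be a directed graph with at most $S$ vertices, where $S\ge n$. Each vertex has at most $M$ options, and each option has a weight and a real key. Each edge is labelled $<$, $>$, or "any". A walk chooses an option at each vertex it visits, so that consecutive keys satisfy the edge labels. Its weight is the sum of the chosen weights. Then the weights of the walks with at most $n$ vertices between two given vertex sets have at most $(M\cdot S^{\log n})^{O(d)}$ winners.*

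The proof is in Appendix B. What matters is that $M$ is raised only to a constant power.

**Counting skeletons:** Let $\mathcal P_h$ be the set of skeletons of optimal runs that either have a single step or have at least $h$ threads spanning all their steps. Put $p_h=\max(n,|\mathcal P_h|)$. These numbers are non-increasing in $h$. At most $k$ threads can span two steps, so $p_{k+1}=p_{k+2}=n$.

**Lemma 4.** *For $1\le h\le k$, we have $p_h\le\big(p_{h+1}\cdot p_{h+2}^{\log n}\big)^{O(1)}$.*

*Proof.* There are at most $n$ single moves. For each other skeleton in $\mathcal P_h$, fix an optimal run with that skeleton, and $h$ threads spanning it. Call these threads and the boundary threads *external*. List their values as $z=(z_1,\dots,z_{3k})$, padding with zeros. Call the remaining threads *ordinary*.

*Step 1: a chain of threads.* For every step, add a dummy thread that covers only that step and has no value. Put $s_1=1$. Given $s_i$, let $X_i$ be an ordinary or dummy thread that contains step $s_i$ and ends as late as possible. Let $J_i$ be its interval, and let $s_{i+1}$ be the step after $J_i$. This produces a chain $X_1,\dots,X_r$ that covers the run.

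By the greedy choice, $J_{i+1}$ starts after $s_i$. In particular, $J_i\cap J_{i+2}=\emptyset$. If $J_i$ and $J_{i+1}$ intersect, then neither thread is a dummy.

The skeleton on $J_i$ lies in $\mathcal P_{h+1}$. Let $a_i$ be the value of $X_i$, or $0$ for a dummy. Then
$$a_i\in A:=\mu(\mathcal P_{h+1})\cup\{0\}.$$

Now let $U$ be an ordinary thread outside the chain, and suppose it starts in $[s_i,s_{i+1})$. If it contains $s_{i+1}$, then it ends no later than $X_{i+1}$. So its interval splits into at most two parts, each contained in the interval of a chain thread. Each part is a single step or is spanned by $h+2$ threads. The value of $U$ therefore lies in
$$B:=\{\mu(\pi),\ \mu(\pi\pi') : \pi,\pi'\in\mathcal P_{h+2}\},\qquad |B|\le 2p_{h+2}^2 .$$

*Step 2: records and interfaces.* Replace each letter and register entry of the run by a *name*. Entries of an external thread get the corresponding symbol $z_j$. Entries of $X_i$ get the symbol $\xi_i$. All other entries are named by their values, which lie in $K\cup B$. There are $p_{h+2}^{O(1)}$ possible names.

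For $1\le i<r$, the *interface* $Z_i$ is the named subrun on $J_i\cap J_{i+1}$. If this intersection is empty, $Z_i$ is the single named configuration between the two intervals. Let $Z_0$ and $Z_r$ be the first and last named configurations. The *record* $R_i$ consists of the index $i$ and the named subrun on $J_i$, with its prefix $Z_{i-1}$ and its suffix $Z_i$ marked. These two interfaces share no step. The record determines $a_i$.

The named subrun on $J_i$, or on a non-empty $J_i\cap J_{i+1}$, is determined by its skeleton and the names at its first and last steps. Indeed, every external or chain thread that meets the interval contains one of these two steps. A thread that meets the interval but contains neither lies inside it, and is named by its value, which Lemma 2 determines.

Hence there are $p_{h+2}^{O(1)}$ possible interfaces and $p_{h+1}^{O(1)}$ possible records.

*Step 3: a graph.* Group the fixed runs into classes according to their first and last named configurations and the order type of $z$ over $K\cup A\cup B$. There are $p_{h+1}^{O(1)}$ classes. Fix one of them.

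Build a graph with vertices $(i,Z,Z')$. The options at this vertex are the records with index $i$ and interfaces $Z,Z'$ that occur in runs of the class. The key of a record is its value $a_i$. Add an edge from $(i,Z,Z')$ to $(i+1,Z',Z'')$. If $Z'$ contains a step, its moves prescribe $\xi_i<\xi_{i+1}$ or $\xi_i>\xi_{i+1}$, and this relation labels the edge. Otherwise the label is "any". Walks start at index $1$ and end where $Z'$ is the last named configuration of the class.

Charge a step of $Z_i$ to $R_{i+1}$ if its letter is named $\xi_{i+1}$, and to $R_i$ otherwise. Charge every other step to the unique record containing it. A letter charged to $R_i$ is named by a number, by $\xi_i$, or by some $z_j$. After substituting $a_i$ for $\xi_i$, the cost charged to $R_i$ is thus an affine function of
$$\hat z=(z_1,z_1^2,\dots,z_{3k},z_{3k}^2)\in\mathbb R^{6k}.$$
This function, together with the charged part of $\tau$, is the weight of the option.

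*Step 4: walks are runs.* Take a run $T$ of the class, with external values $z$, and take any walk. Glue the records of the walk along their interfaces. Substitute the keys for the symbols $\xi_i$, and the external values of $T$ for the symbols $z_j$. We claim that the result is a run with the listed moves.

Assignments are respected, because they copy names. The order type of a move is a conjunction of comparisons, which are of three kinds.

1. A comparison involving no $\xi$-symbol holds because $z$ has the same order type throughout the class.
2. A comparison whose only $\xi$-symbol is $\xi_i$ occurs at a step of the $i$-th record. It held in the run from which that record was taken. It still holds, because $a_i\in A$ and $z$ has the same order type.
3. A comparison between $\xi_i$ and $\xi_{i+1}$ holds by the edge label.

This proves the claim. The new run has the same end configurations as $T$, and its pair $(\mathrm{cost},\tau)$ is the weight of the walk evaluated at $\hat z$.

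The records of $T$ itself form a walk, and $T$ is optimal. Therefore $\tau(T)$ is the second component of a winner. Apply Lemma 3 with $S=p_{h+2}^{O(1)}$, $M=p_{h+1}^{O(1)}$ and $d=6k$, and sum over the classes. $\square$

Downward induction on $h$ now gives $\log p_h=O(\log^{1+\lceil(k+1-h)/2\rceil}n)$ for $1\le h\le k+2$. In particular,
$$p_1\le n^{O(\log^{\lceil k/2\rceil}n)}.$$
Passing to arbitrary optimal runs costs no further logarithm.

**Lemma 5.** $p_0\le p_1^{O(1)}$.

*Proof.* From an optimal run, remove the prefix covered by the threads that include an entry of $\nu_0$. Then remove the remaining steps covered by the threads that include an entry of $\nu_m$. Each removed part is empty or has its skeleton in $\mathcal P_1$.

If a middle part remains, its end valuations contain only constants and values of inner threads of the whole run. These lie in $K\cup\mu(\mathcal P_1)$. So there are at most $n^2(2p_1)^{2k}$ choices for its end configurations. By optimality, each choice determines its skeleton. $\square$

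**The algorithm:** We use dynamic programming with functional pruning, a method from changepoint detection (Maidstone et al., 2017). For each vertex $q$, in topological order, we compute the list $\mathcal L_q$ of skeletons of optimal runs from $(\mathrm{source},\bar0)$ to configurations $(q,\nu)$. The list at the source contains only the empty skeleton. Every list has size at most $p_0$.

Call a run from $(\mathrm{source},\bar0)$ *stationary* if its inner threads satisfy the conclusion of Lemma 2. A stationary run is determined by its skeleton $\pi$ and its final valuation $\nu$. By tracing threads through $\pi$, we compute two objects in polynomial time:

- the set $D_\pi$ of valuations $\nu$ for which this stationary run exists, as a conjunction of comparisons among the entries of $\nu$ and rational numbers;
- its cost $c_\pi(\nu)$, as a polynomial of degree at most two.

At $q$, form all one-move extensions of the skeletons listed at its predecessors. Keep a candidate $\pi$ if there is $\nu\in D_\pi$ at which $(c_\pi(\nu),\tau(\pi))$ is least among all candidates $\pi'$ with $\nu\in D_{\pi'}$. This is an existential sentence in $k$ real variables, so it is decided in time polynomial in $N$ and $p_0$.

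For each reachable $(q,\nu)$, the optimal run is stationary and its skeleton is a candidate. Thus the candidates kept are exactly $\mathcal L_q$. At the sink we obtain a run of least cost with rational letters, if any run exists, and we apply Lemma 1. The total time is
$$(Np_0)^{O(1)}=N^{O(\log^{\lceil k/2\rceil}N)}.$$
Finally, a source-to-sink skeleton $\pi$ with $\bar0\in D_\pi$ and $c_\pi(\bar0)<\delta$ is an NP certificate. This completes the proof of Theorem 2. $\square$

### 4.2 EXTENSIONS

**Allowing approximation:** The hierarchy concerns exact answers.

**Proposition 1.** *For $\ell(t)=t^2$ and fixed $k$, the value $\rho(\mathcal A,v)$ can be approximated within a factor $(1+\varepsilon)^2$ in time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* By Lemma 2, there is $b=N^{O(1)}$ such that every letter $x$ of the optimal source-to-sink run satisfies $x=v_i$ or $|x-v_i|\ge2^{-b}$, for each $i$. Let $\Gamma$ consist of $K$, which contains all $v_i$, and of the points $v_i\pm2^{-b}(1+\varepsilon)^j$, $j\ge0$, that lie in $I$. This set has polynomial size.

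Rounding down to $\Gamma$ is monotone and fixes $K$, so it maps runs to runs. It increases each $|x-v_i|$ by a factor of at most $1+\varepsilon$. A shortest-path computation with letters in $\Gamma$ and valuations in $\Gamma^k$ therefore suffices. $\square$

**Adding nondeterminism:** Determinism is used only to complement $\mathcal A$ in Lemma 1. Theorem 2 therefore also holds for nondeterministic $k$-register automata when $v$ is rejected.

## 5 CONCLUSIONS, LIMITATIONS, AND FUTURE WORK

**Summary and discussion:** Under ETH, we have classified counterfactual queries for $k$-DRA for every $k$ and every loss in the sense of Section 2. Polynomial time is possible exactly when the loss has no strictly convex piece. Otherwise the complexity is $N^{\Theta(\log^{\lceil k/2\rceil}N)}$. The lower bound tests registers only for equality, so order comparisons do not raise the level of the hierarchy.

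Our bounds determine the exponent only up to a factor depending on $k$. The hard instances also need high precision, as Proposition 1 shows they must.

**Future work:** We leave two questions. Does the same hierarchy hold for the losses $t^p$ with $p>2$, where exact answers involve sums of algebraic numbers? And what is the complexity when the automaton is fixed and only the sequence varies?

## REFERENCES

Anonymous. Complexity of formal explainability for sequential models. Manuscript. Cited as CFE.

P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.

P. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

S. Chillara, K. Gajjar, and N. Raja. Shortest paths with linear edge weights. Preprint, 2026.

K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.

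D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, UC Berkeley, 1980.

C.-D. Hong, H. Jiang, A. W. Lin, O. Markgraf, J. Parsert, and T. Tan. Synthesis and verification of register automata over data sequences. arXiv:2511.19100, 2025.

P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

R. Maidstone, T. Hocking, G. Rigaill, and P. Fearnhead. On optimal multiple changepoint algorithms for large data. *Statistics and Computing*, 2017.

K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 2001.

C. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. Syst. Sci.*, 1996.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, 1992.

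C. Weibel. Maximal f-vectors of Minkowski sums of large numbers of polytopes. *Discrete Comput. Geom.*, 2012.

## APPENDIX

## A PROOF OF THEOREM 1

**Definition A.1.** A *program* is an acyclic directed multigraph with a source and a sink. It has memory bits, initially zero, and real registers, initially arbitrary. Each edge carries one of the following instructions, where $a,\gamma\in\mathbb Z$ and $\beta\in\{0,1\}$:

- $\mathrm{set}(t,\beta)$ writes $\beta$ to memory bit $t$;
- $\mathrm{test}(t,\beta)$ blocks unless memory bit $t$ is $\beta$;
- $\mathrm{load}(y)$ gives register $y$ an arbitrary new value;
- $\mathrm{square}(y,a)$ costs $(y-a)^2$;
- $\mathrm{pay}(\gamma)$ costs $\gamma$, which may be negative.

The first three instructions are free. We write $\mathrm{opt}(\Pi)$ for the least cost of an execution of $\Pi$ from source to sink, or $\infty$ if there is none.

### A.1 READING A WORD FROM A REGISTER

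Fix integers $b\ge L\ge2$ and $E\ge1$. Put
$$H=2^{2b},\qquad \varepsilon_m=2E\,(24H)^{L-m},\qquad \omega_m=2b\cdot3^m .$$
View a word $s$ of $bL$ bits as digits $d_1,\dots,d_L\in[0,2^b)$, and let $\mathrm{code}(s)=\sum_i\varepsilon_id_i$. Distinct vectors $(d_1,\dots,d_m)$ give sums $\sum_{i\le m}\varepsilon_id_i$ that differ by at least $\varepsilon_m$.

We define programs $\mathsf R_m[\lambda]$ for $0\le m\le L$ and $\lambda\in\mathbb Z$. They use one register $y$, which they never change, and $3b$ memory bits. The memory holds a counter $h\in[0,H)$ and a digit $d\in[0,2^b)$.

The program $\mathsf R_0[\lambda]$ branches on each bit $h_t$ of the counter, for $0\le t<2b$. It executes $\mathrm{square}(y,a)$ and $\mathrm{pay}(-a^2)$ with $a=2b\lambda2^th_t$. Its total cost is $\omega_0(y^2-2\lambda hy)$.

For $m\ge1$, write $\varepsilon=\varepsilon_m$. The program $\mathsf R_m[\lambda]$ is:

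1. Run $\mathsf R_{m-1}[3\lambda-3\varepsilon/2]$.
2. Guess $d$, pay $\omega_m(\varepsilon^2d^2/2+2\lambda\varepsilon hd)$, and then add $d$ to $h$.
3. Run $\mathsf R_{m-1}[3\varepsilon]$.
4. Guess $d$ afresh, pay $\omega_m\varepsilon^2d^2/2$, and subtract $d$ from $h$.
5. Run $\mathsf R_{m-1}[-3\varepsilon/2]$.

The calls are separate copies, and $d$ is never needed across a call. Overflow or underflow of $h$ blocks the execution. Additions are done bit by bit, with the carry kept in the vertex. A product is paid by testing all pairs of bits. Lines 2 and 4 thus need $O(b^2)$ edges, and all constants are integers.

The guesses in lines 2 and 4 have *level* $m$. An execution is *uniform* with digits $d_1,\dots,d_m$ if, for each $i$, all its guesses of level $i$ equal $d_i$. A uniform execution restores the counter.

**Lemma 6.** *Suppose $m=0$ or $|\lambda|\le\varepsilon_m/(8H)$. Consider an execution of $\mathsf R_m[\lambda]$ that starts with counter $h_0$.*

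1. *If it is uniform and $c=\sum_{i\le m}\varepsilon_id_i$, it costs $\omega_m\big((y-c)^2-2\lambda h_0(y-c)\big)$.*
2. *Otherwise it costs at least $\omega_m\varepsilon_m^2/10$.*

*Proof.* We use induction on $m$. The case $m=0$ holds by construction. Let $m\geq1$, and normalize the cost of each $\mathsf R_i$ by dividing it by $\omega_i$. The normalized cost of $\mathsf R_m$ is the average of those of its three calls, plus its direct payments divided by $\omega_m$. The latter term is at least $-\varepsilon^2H^2$.

The parameters of the calls have absolute value at most $3\varepsilon=\varepsilon_{m-1}/(8H)$, so the induction hypothesis applies. In particular, each call has normalized cost at least $-9\varepsilon^2H^2$.

Suppose that some call is not uniform. Its normalized cost is at least $(24H\varepsilon)^2/10>57\varepsilon^2H^2$. Suppose instead that all calls are uniform, but two have different digits. Their values $c$ differ by at least $24H\varepsilon$, so one of them has $|y-c|\ge12H\varepsilon$. Its normalized cost is at least $|y-c|\,(|y-c|-6H\varepsilon)\ge72\varepsilon^2H^2$. In both cases, the normalized total is at least
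$$\Big(\frac{57-18}{3}-1\Big)\varepsilon^2H^2\ge\varepsilon^2/10 .$$

In the remaining case, the three calls are uniform with the same digits $d_1,\dots,d_{m-1}$. Let $d$ and $d'$ be the guesses in lines 2 and 4. The calls start with counters $h_0$, $h_0+d$ and $h_0+d-d'$. Put $u=y-\sum_{i<m}\varepsilon_id_i$ and $g=\lambda h_0$. The average normalized cost of the calls is
$$u^2-2gu-\varepsilon(d+d')u .$$
The direct payments add $\varepsilon^2(d^2+d'^2)/2+2g\varepsilon d$. With $X=u-\varepsilon d$ and $Y=u-\varepsilon d'$, the total is
$$\tfrac12X^2+\tfrac12Y^2-2gX .$$
If $d=d'$, this is the formula in part 1. Otherwise $|X-Y|\ge\varepsilon$. Since $|g|\le\varepsilon/8$, the total is then
$$\tfrac12(X-2g)^2+\tfrac12Y^2-2g^2\ \ge\ \tfrac14\big(|X-Y|-2|g|\big)^2-2g^2\ \ge\ \tfrac7{64}\varepsilon^2>\tfrac1{10}\varepsilon^2 .\qquad\square$$

Define $\mathrm{Check}(y,t,\beta)$ as follows. Set $h$ to $0$ and run $\mathsf R_L[0]$, requiring every guess of the digit that contains bit $t$ to give that bit the value $\beta$. This program has size polynomial in $3^L$, $b$ and $\log E$. Uniform executions do not overflow, since $L2^b\le H$. Lemma 6 gives three properties.

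- **(C1)** Every execution has non-negative cost, and a non-uniform one costs at least $E^2$.
- **(C2)** The uniform executions correspond to the words $s$ with $s_t=\beta$, and cost $\omega_L(y-\mathrm{code}(s))^2$.
- **(C3)** Two uniform executions with different words and the same value of $y$ together cost at least $\omega_L\varepsilon_L^2/2\ge E^2$.

### A.2 TRADING MEMORY FOR REGISTERS

**Lemma 7.** *Let $b\ge L\ge2$, and let $\Pi$ be a program with $bL$ memory bits. In time polynomial in $|\Pi|$, $b$ and $3^L$, one can construct a program $\Pi'$ with $3b$ memory bits and two more registers such that*
$$\min(\mathrm{opt}(\Pi'),1)=\min(\mathrm{opt}(\Pi),1).$$

*Proof.* Let $E=1+\sum|\gamma|$, where the sum is over the pay instructions of $\Pi$. Add registers $y$ and $y'$. The program $\Pi'$ begins with $\mathrm{Check}(y,t,0)$ for every $t$. It then follows $\Pi$, keeping its load, square and pay instructions. It replaces $\mathrm{test}(t,\beta)$ by $\mathrm{Check}(y,t,\beta)$, and it replaces $\mathrm{set}(t,\beta)$ by the following:

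1. Execute $\mathrm{load}(y')$ and $\mathrm{Check}(y',t,\beta)$.
2. For each $t'\ne t$, branch on a bit $\beta'$ and execute $\mathrm{Check}(y,t',\beta')$ and $\mathrm{Check}(y',t',\beta')$.
3. Execute $\mathrm{load}(y)$, and repeat line 2 for all $t'$, including $t$.

Every execution of $\Pi$ can be simulated at the same cost. Let $y$ and $y'$ hold the codes of the appropriate memory contents, so that all checks are free by (C2).

Conversely, consider an execution of $\Pi'$ of cost less than $1$. The instructions kept from $\Pi$ contribute at least $1-E$, so the checks together cost less than $E\le E^2$. By (C1), they are all uniform. By (C3), all checks of a register use the same word as long as it is not reloaded. By (C2), the word of $y$ therefore starts as zero, passes the tests, and is updated correctly. We obtain an execution of $\Pi$, whose cost is no larger because checks have non-negative cost. $\square$

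Let $j=\lceil k/2\rceil$. Given a 3-CNF formula with $V\ge2$ variables and no repeated clauses, put $L=\lceil V^{1/(j+1)}\rceil$.

Start with $b=L^j$ and $E=1$, and assign one of the $bL$ bit positions to each variable. The first program has one register $y$, which it never reloads. For each clause, it branches on a literal and checks the bit value that makes this literal true. By (C1)–(C3), its optimum is $0$ if the formula is satisfiable, and at least $1$ otherwise. It uses $3L^j$ memory bits.

Apply Lemma 7 a total of $j-1$ times. The numbers of memory bits are
$$3L^j,\ 3^2L^{j-1},\ \dots,\ 3^jL .$$
Finally, store the remaining $3^jL$ bits in the vertices. In time $2^{O(L)}$, we obtain a program $\Pi$ without memory and with $2j-1\le k$ registers. Its optimum is $0$ if the formula is satisfiable, and at least $1$ otherwise.

### A.3 FROM PROGRAMS TO AUTOMATA

**Euclidean distance:** List the edges of $\Pi$ in topological order of their tails. Let $\gamma_e$ be the amount paid if $e$ is a pay instruction, and $0$ otherwise. Let $a_e$ be the constant if $e$ is a square instruction, and $0$ otherwise. Let $u$ be the concatenation of the blocks $(-\gamma_e/4,\ a_e)$.

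The state of the automaton holds the position, the current vertex of $\Pi$, and one flag per register. The flag says whether the register has been used since it was last loaded, or since the start. In the block of $e$, the automaton behaves as follows.

- The first letter must be $-1$, which skips $e$, or $+1$, which takes $e$. The letter $+1$ is allowed only if $e$ leaves the current vertex. Taking a load edge clears the flag of its register.
- If $e$ is taken and is $\mathrm{square}(y,a)$, the second letter must equal $y$. The exception is that $y$ is flagged as unused. In that case the letter is arbitrary, it is stored in $y$, and the flag is set.
- In all other cases, the second letter must be $a_e$.

The automaton accepts if it is at the sink after the last block. It is deterministic, and its accepted words $w$ describe executions of $\Pi$. Since $(1+\gamma/4)^2-(1-\gamma/4)^2=\gamma$, we have
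$$\sum_i(u_i-w_i)^2=C+\text{cost of the execution},\qquad C=\sum_e(1-\gamma_e/4)^2 .$$
In a cheapest execution, every used register value is an average of constants $a_e$. The corresponding word is thus rational, with letters in $[-R,R]$ for $R=\max(1,\max_i|u_i|)$.

**Arbitrary curved losses:** Choose rationals $t_0\ge2\eta>0$ such that $[t_0-2\eta,t_0+2\eta]$ lies in a piece of $\ell$ with quadratic coefficient $\alpha>0$. Then
$$\ell(t_0+x)+\ell(t_0-x)=2\ell(t_0)+2\alpha x^2\qquad\text{for }|x|\le2\eta .$$
Multiply $u$ and all constants of the automaton by $\theta=\eta/R$, and require every letter to lie in $[-\eta,\eta]$. Obtain $v$ by replacing each scaled letter $u_i$ by the pair $u_i-t_0,\ u_i+t_0$.

Modify the automaton so that each letter must be read twice. This needs no new register, because each letter is a constant or is held in a register. The sequence $v$ is now rejected, so the counterfactuals are exactly the accepted words. Put
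$$C'=2|u|\,\ell(t_0)+2\alpha\theta^2C,\qquad \delta=C'+2\alpha\theta^2 .$$
If the formula is satisfiable, some counterfactual has lock-step distance $C'<\delta$. Otherwise all have distance at least $\delta$. Note that $\delta=O(|u|)$.

**DTW:** We have $\ell(2t_0)>0$. For $1\le i\le|u|+1$, form a block of $\lceil\delta/\ell(2t_0)\rceil$ copies of the *marker* $4it_0$. Insert these blocks into $v$ so that the $i$-th pair lies between blocks $i$ and $i+1$. Make the automaton require the same blocks at the same positions. Lock-step distances do not change, and $d_{\rm DTW}\le d_{\rm LS}$.

Conversely, take an accepted $w$ and a warping path of cost less than $\delta$. A marker is at distance at least $2t_0$ from every different letter of $v$. So, for each $i$, some copy of the $i$-th marker in $w$ is matched with a copy of it in $v$.

By monotonicity of the path, each letter in the $i$-th pair of $v$ is then matched with a marker or with the $i$-th pair of $w$. A match with a marker costs at least $\ell(2t_0)$, which is at least the lock-step cost of that letter. A match with the pair costs exactly the lock-step cost, since the two letters of the pair in $w$ are equal. Hence $d_{\rm LS}(v,w)<\delta$, and the two queries have the same answer.

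**Running time:** The instance has size $N\le2^{O(L)}$ and is constructed in time $2^{O(L)}=2^{o(V)}$. An algorithm running in time $O(N^{\kappa\log^jN})$ would decide 3-SAT in time $2^{O(\kappa L^{j+1})}+2^{o(V)}=2^{O(\kappa V)}$. For small enough $\kappa$, this contradicts ETH. $\square$

**Remark.** CFE asks for distance *at most* an integer written in unary. For $\ell(t)=t^2$, we can rescale the instance so that $1$ lies strictly between $C'$ and $\delta$. The lower bound thus also holds under that convention.

## B MISSING PARTS OF THE PROOF OF THEOREM 2

### B.1 PROOF OF LEMMA 1

The product construction follows CFE, and the passage to weak guards is similar to the closure argument of Hong et al. (2025).

**Weak guards:** Let $K_0$ consist of $0$, the letters of $v$, and the constants of $\mathcal A$. Record in each state the order type of the valuation over $K_0$. Split the transitions so that each guard is a complete order type of $(\nu,curr)$, and send missing types to a rejecting sink state. Complement the automaton if it accepts $v$. The result has polynomial size and accepts exactly the counterfactuals.

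Since $\mathbb Q$ is dense and has no endpoints, every path from the initial state is followed by some rational word. For a fixed path, the real words following it form a non-empty set defined by equalities and strict inequalities among letters and constants. Weakening the inequalities gives the closure of this set, and the rational words following the path are dense in the closure.

The distance is continuous on words of a fixed length. So the infimum does not change if we weaken all guards and allow real letters. Clamping letters to $I=[\min K_0,\max K_0]$ preserves weak guards and does not increase the distance. Let $K$ consist of $K_0$ and the points $v_i\pm t\in I$, where $t$ is a breakpoint of $\ell$.

**The product:** Use vertices $(q,i)$, where $q$ is a state and $0\le i\le|v|$. The source is the initial state with $i=0$.

For $d_{\rm LS}$, a transition from $q$ to $q'$ gives edges from $(q,i)$ to $(q',i+1)$ of cost $\ell(|curr-v_{i+1}|)$. For $d_{\rm DTW}$, it gives an edge from $(q,i)$ to $(q',j')$ of cost $\sum_{l=j}^{j'}\ell(|curr-v_l|)$ whenever $j\in\{i,i+1\}$ and $1\le j\le j'\le|v|$. These choices describe exactly the warping paths.

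The DTW graph may have cycles, formed by edges that keep $i$ unchanged. Consider a maximal stretch of such steps, from valuation $\nu$ to valuation $\nu'$. Let $K'$ consist of $K$ and the entries of $\nu$ and $\nu'$. Move every value in the stretch towards $v_i$ until it lies in $K'$. This map is monotone and fixes $K'$, so it preserves guards, assignments and both end valuations. It does not increase the cost.

Only polynomially many configurations now occur in the stretch. Costs are non-negative, so repetitions can be cut out. Runs of polynomial length therefore suffice, and a step counter makes the graph acyclic.

Finally, join each accepting vertex with $i=|v|$ to a new sink, by a free edge that reads $0$ and resets all registers.

**Recovering a counterfactual:** Let $w^*$ be the rational word of a least-cost run, without the last letter. Choose a word $w^\circ$ of polynomial bit length that follows the same path under the original guards. This can be done one letter at a time.

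For every rational $\zeta\in(0,1]$, the word $(1-\zeta)w^*+\zeta w^\circ$ satisfies the original guards, and so is a counterfactual. On the relevant range, $\ell$ has a Lipschitz constant of polynomial bit length. A suitable $\zeta$ of polynomial bit length therefore gives distance less than $\delta$. $\square$

### B.2 PROOF OF LEMMA 3

We first bound the winners of sets built by unions and sums, where $F+F'=\{f+f':f\in F,\ f'\in F'\}$. Related polytopes are studied by Hrubeš & Yehudayoff (2021). Weibel (2012) also reduces a large Minkowski sum to sums of few terms.

**Lemma 8.** *Consider $r\ge d$ partitions of $\mathbb R^d$ into finitely many convex sets. The number of non-empty cells in their common refinement is at most the sum of the corresponding numbers over all choices of $d$ of the partitions.*

*Proof.* Choose one point in each non-empty cell. Shrink each class of each partition to the convex hull of the chosen points that it contains. Each cell becomes a non-empty compact intersection of $r$ shrunken classes. Let $x$ be its lexicographically least point.

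The set of points lexicographically below $x$ is convex and misses this intersection. By Helly's theorem, it misses the intersection of some $d$ of the shrunken classes. So $x$ is also the least point of the intersection of these $d$ classes. They determine $x$, which determines the cell. $\square$

Say that a single weight forms a set of *depth* $0$. A set has depth $D$ if it is a union of at most $S'$ non-empty sets of depth $D-1$, or a sum of at most three such sets. A union of one set is allowed.

**Lemma 9.** *A set of depth $D$ has at most $(8S')^{dD}$ winners.*

*Proof.* The points at which a given element wins form an intersection of open or closed halfspaces. So each set of weights partitions $\mathbb R^d$ into convex sets. The order at a point is invariant under addition. Hence the winner of a sum is the sum of the winners, and the winner of a union is the winner of one of its members.

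Let $W_D$ be the largest number of tuples of simultaneous winners of $d$ sets of depth $D$. Then $W_0=1$.

Given $d$ sets of depth $D$, fix for each union a member that supplies its winner. There are at most $(S')^d$ choices. The tuple of winners is then determined by the winners of between $d$ and $3d$ sets of depth $D-1$. By Lemma 8,
$$W_D\le (S')^d\binom{3d}{d}W_{D-1}\le(8S')^dW_{D-1}.\qquad\square$$

*Proof of Lemma 3.* Replace the keys by their ranks, and write the ranks in base $S$ with $D=\lceil\log_S(MS)\rceil$ digits.

For a string $\sigma$ of at most $D$ digits, let $F(\sigma,u,u',m)$ be the set of weights of the walks from $u$ to $u'$ that have $m$ vertices and whose keys all begin with $\sigma$. If $|\sigma|<D$, it is the union of $S^2$ *refined* sets, in which the digits following $\sigma$ in the first and last keys are prescribed. Give all these sets the potential
$$D-|\sigma|+\lfloor\log_2m\rfloor .$$
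We express each of them by sets of smaller potential, discarding empty sets throughout.

*Case $|\sigma|<D$.* Consider a walk counted in a refined set. Let $e$ be the digit following $\sigma$ in the key at position $\lceil m/2\rceil$. Split the walk into the maximal block around this position whose keys begin with $\sigma e$, the part to its left, and the part to its right. Each side part may be empty, and has at most $\lfloor m/2\rfloor$ vertices.

Fix $e$, the lengths and end vertices of the parts, and the digits following $\sigma$ at the ends of the side parts. There are $S^{O(1)}$ choices. The digits adjacent to the block differ from $e$, so these data decide whether the labels of the two connecting edges are satisfied. When they are, the three parts can be chosen independently.

The refined set is therefore a union of $S^{O(1)}$ sums. Each sum consists of one set with prefix $\sigma e$ and at most two refined sets of at most half the length. All of these have smaller potential.

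*Case $|\sigma|=D$.* All keys are equal, so only edges labelled "any" can be used. If $m\ge2$, split the walk into its middle vertex and the two sides. This again gives a union of $S^{O(1)}$ sums of at most three sets of smaller potential. If $m=1$, the set has at most $M\le S^D$ elements, and is built by $D$ levels of unions.

The set in Lemma 3 is a union of at most $nS^2$ sets with empty prefix. It thus has depth $O(D+\log n)$, with $S'=S^{O(1)}$. Since $S^D\le MS^2$, Lemma 9 bounds the number of its winners by
$$S^{O(d(D+\log n))}=(M\cdot S^{\log n})^{O(d)}.\qquad\square$$
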